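\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{cite}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{remark}{\bf Remark}[section]
\newcommand{\longthmtitle}[1]{\mbox{}\textup{\textbf{(#1):}}}
\newcommand{\oprocend}{\unskip\hfill\hbox{$\bullet$}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\defeq}{\vcentcolon=}
\newcommand{\col}{\textup{col}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Tini}{{T_{\textup{ini}}}}
\newcommand{\Tf}{{T_{\textup{f}}}}
\newcommand{\lini}{\lambda_{\textup{ini}}}
\newcommand{\yini}{y_{\textup{ini}}}
\newcommand{\uini}{\hat{u}_{\textup{ini}}}
\newcommand{\Yp}{Y_{\mathrm{p}}}
\newcommand{\Yf}{Y_{\mathrm{f}}}
\newcommand{\Up}{\widehat{U}_{\mathrm{p}}}
\newcommand{\Uf}{\widehat{U}_{\mathrm{f}}}
\newcommand{\W}{\textup{W}}

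\title{A Concavity Proof of the Tractable Reformulation of\\
Distributionally Robust Data-Enabled Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Coulson, Lygeros, and D\"orfler that
links distributional robustness to regularization in data-enabled predictive
control (DeePC). For separable convex objectives whose output cost has a
conjugate with bounded domain, the theorem bounds the worst-case expected cost
over a Wasserstein ball by a regularized nominal cost, and states that the
bound is exact for unrestricted support. Our proof needs neither a dual
problem nor the construction of nearly worst-case distributions. It rests on
the concavity of the worst-case cost in the radius, and on the fact that a
concave function which is bounded below on $[0,\infty)$ is smallest at zero.
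We obtain the bound for every norm on the data rows and, for unrestricted
support, the exact value for every such norm. This value is the published one
whenever zeroing the last coordinate does not increase the norm, as for all
$\ell_q$-norms. For other norms the published equality can fail, and our
formula corrects it.
\end{abstract}

\section{Introduction}

Direct data-driven control replaces a model of the plant by recorded
trajectories. For linear time-invariant systems this is justified by the
fundamental lemma~\cite{WRMD}, on which the DeePC algorithm~\cite{DeePC} is
built. With noisy records, DeePC is usually run with a norm penalty on its
decision variable. Coulson, Lygeros, and D\"orfler~\cite{CLD} explained this
penalty as the price of robustness against all data distributions in a
Wasserstein ball around the record, and later added chance
constraints~\cite{CLD2}. The subject of this paper is the proof of the main
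theorem of~\cite{CLD}, the tractable reformulation.

The underlying principle is due to Mohajerin Esfahani and
Kuhn~\cite[Theorem 6.3]{EK}: for a convex Lipschitz loss on the whole space,
the worst-case expectation exceeds the nominal one by the radius times the
Lipschitz modulus (see also~\cite{SKE,GCK}). The upper bound is a standard
Lipschitz estimate~\cite[Theorem 5]{KENS}. The work lies in showing that it is
tight, and the proofs known to us take one of two routes.

The first route passes to a dual problem and then evaluates it. The proof
in~\cite{CLD} is of this kind. It imports strong duality from~\cite{EK} and
continues with Lagrangian duality, biconjugation, and a minimax theorem. Both
halves of this route have since been shortened. Zhang, Yang, and
Gao~\cite{ZYG} obtain strong duality by applying the Legendre transform twice
to the worst-case value, which is concave in the radius. Shafiee et
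al.~\cite{SADK} evaluate such duals with Pasch--Hausdorff envelopes.

The second route constructs distributions that nearly attain the bound. Kuhn,
Shafiee, and Wiesemann~\cite[Section 6]{KSW} match a dual feasible point with
a sequence of distributions that move less and less mass farther and farther.
Chu, Lin, and Toh~\cite{CLT} build approximate maximizers under a tightness
condition on a weak Lipschitz constant, without strong duality.
Chu~\cite{Chu} brackets the worst case between star-shaped and concave
majorants of the growth of the loss, again constructing a perturbation for the
lower bound. To reach the theorem of~\cite{CLD} from any of these general
results, one must still compute the Lipschitz modulus or the growth rate of
the DeePC cost.

\emph{Contributions:} We observe that concavity in the radius, the starting
point of~\cite{ZYG}, gives tightness directly. Shifting the recorded data
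along a line produces a lower bound with the right slope but an uncontrolled
intercept, and concavity makes the intercept irrelevant. The only result from
convex analysis that we quote is the existence of subgradients. The proof also
shows that the equality clause in~\cite{CLD}, stated there for an arbitrary
norm, needs a condition on the norm. We identify this condition and give the
formula that holds without it. For completeness, we also derive the
performance guarantee of~\cite{CLD} from Markov's inequality, assuming a
finite first moment.

\emph{Organization:} We set up the problem in Section~\ref{sec:problem} and
record two standard facts in Section~\ref{sec:prelim}. The theorems are stated
and proved in Section~\ref{sec:main}. Section~\ref{sec:example} treats the
condition on the norm, and Section~\ref{sec:conclusion} concludes.

\emph{Notation:} We follow~\cite{CLD}. Thus $\col(x,y)$ stacks two vectors,
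$\delta_x$ is the point mass at $x$, and a hat marks recorded quantities. Dual
norms and conjugates are $\|x\|_\ast\defeq\sup_{\|y\|\le1}\langle x,y\rangle$
and $f^\ast(\theta)\defeq\sup_x\{\langle\theta,x\rangle-f(x)\}$.

\section{Problem Statement}\label{sec:problem}

Consider a system with $m$ inputs and $p$ outputs, a recorded trajectory of
length $T$, and horizons $\Tini,\Tf\ge1$. The trajectory is arranged in Hankel
matrices with $N\defeq T-\Tini-\Tf+1\ge1$ columns. Their first $\Tini$ block
rows are $\Up$ for the inputs and $\Yp$ for the outputs, and their last $\Tf$
block rows are $\Uf$ and $\Yf$. The latest $\Tini$ inputs and outputs are
$\uini$ and $\yini$. The outputs are noisy, and we collect them in the matrix
\begin{equation}\label{eq:xi}
\xi=\begin{pmatrix}\Yp&\yini\\ \Yf&0\end{pmatrix}
\in\real^{p(\Tini+\Tf)\times(N+1)}.
\end{equation}
We call the first $p\Tini$ rows \emph{past rows} and the others \emph{future
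rows}. Let $V$ be the linear space of all matrices of this size whose future
rows end in $0$. Given a norm $\|\cdot\|$ on $\real^{N+1}$, put
$\|\xi\|_\W\defeq\sum_j\|\xi_j\|$, where $\xi_j$ is the $j$-th row.

As in~\cite{CLD}, row $j$ has an unknown distribution $\Prob_j$ with support
$\Xi_j$, and $\Prob\defeq\prod_j\Prob_j$ is supported on
$\Xi\defeq\prod_j\Xi_j\subseteq V$. We say that the support is
\emph{unrestricted} if $\Xi=V$. This is the condition under which equality is
claimed in~\cite{CLD}. The recorded value of $\xi$ is $\hat\xi\in\Xi$.

For an input constraint set $\mathcal U\subseteq\real^{m\Tf}$, the decision
variable $h$ ranges over
\[
H\defeq\{\col(g,-1)\mid g\in\real^N,\ \Up g=\uini,\ \Uf g\in\mathcal U\}.
\]
An objective $f\colon\real^{m\Tf}\times\real^{p\Tf}\to\real$ and a weight
$\lini\ge0$ define the cost
\[
c(\xi,h)\defeq f(\Uf g,\Yf g)+\lini\|\Yp g-\yini\|_1 .
\]
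Let $\mathcal M(\Xi)$ be the set of distributions on $\Xi$ with a finite first
moment. The Wasserstein distance $\textup{d}_\W(Q,Q')$ is the infimum of
$\Exp\|\xi-\xi'\|_\W$ over all couplings of $\xi\sim Q$ and $\xi'\sim Q'$.
Distributionally robust DeePC with radius $\eps\ge0$ minimizes, over $h\in H$,
the worst-case cost
\[
J_h(\eps)\defeq\sup_{Q\in\mathcal M(\Xi)}
\big\{\Exp_Q\,c(\xi,h)\;\big|\;\textup{d}_\W(Q,\delta_{\hat\xi})\le\eps\big\}.
\]
The problem is to evaluate $J_h(\eps)$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Distance to a Point Mass}
A distribution has only one coupling with a point mass. Hence
\begin{equation}\label{eq:dirac}
\textup{d}_\W(Q,\delta_{\hat\xi})=\Exp_Q\|\xi-\hat\xi\|_\W .
\end{equation}

\subsection{Subgradients}
A convex function $\varphi\colon\real^k\to\real$ has a subgradient at every
point $w$~\cite[Theorem 23.4]{Rock}, that is, a vector $\theta$ with
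\[
\varphi(w')\ge\varphi(w)+\langle\theta,w'-w\rangle
\quad\text{for all }w'\in\real^k.
\]
In particular, $\varphi-\langle\theta,\cdot\rangle$ is then bounded below,
which is what $\varphi^\ast(\theta)<\infty$ means.

\section{Main Results}\label{sec:main}

We first recall why $J_h$ is of interest. The following guarantee is obtained
in~\cite{CLD} from~\cite[Theorem 3.5]{EK} for light-tailed $\Prob$. Since
there is a single record, a first moment is enough. The result is not used in
the rest of the paper.

\begin{theorem}\label{thm:guarantee}\longthmtitle{Performance Guarantee}
Suppose that $\mu\defeq\Exp_\Prob\|\xi\|_\W<\infty$, that each recorded row
$\hat\xi_j$ has distribution $\Prob_j$, and that the expectations defining
$J_h$ exist. Let $\beta\in(0,1)$ and $\eps>2\mu/\beta$. With probability at
least $1-\beta$,
\[
\Exp_\Prob\,c(\xi,h)\le J_h(\eps)\quad\text{for all }h\in H.
\]
\end{theorem}
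\begin{proof}
By~\eqref{eq:dirac},
$\textup{d}_\W(\Prob,\delta_{\hat\xi})\le\mu+\|\hat\xi\|_\W$. The right-hand
side has mean $2\mu$, so by Markov's inequality it is at most $\eps$ with
probability at least $1-\beta$. On this event, $Q=\Prob$ is feasible in the
definition of $J_h(\eps)$ for every $h$.
\end{proof}

We now turn to the main theorem. Since future rows end in $0$, we will need
the dual of the norm restricted to such rows,
\[
\nu(g)\defeq\sup\{\langle x,g\rangle\mid x\in\real^N,\ \|\col(x,0)\|\le1\}.
\]

\begin{theorem}\label{thm:main}\longthmtitle{Tractable Reformulation}
Let $f(u,y)=f_1(u)+f_2(y)$ with $f_1$ and $f_2$ real-valued and convex.
Suppose that $\Theta_2\defeq\{\theta\mid f_2^\ast(\theta)<\infty\}$ is
bounded, and put $L\defeq\sup_{\theta\in\Theta_2}\|\theta\|_\infty$. For
$h=\col(g,-1)\in H$, define
\begin{align*}
\kappa&\defeq\max\{L\,\nu(g),\ \lini\|h\|_\ast\},\\
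\bar\kappa&\defeq\max\{L\,\|\col(g,0)\|_\ast,\ \lini\|h\|_\ast\}.
\end{align*}
Then, for every norm $\|\cdot\|$ and every $\eps\ge0$,
\begin{equation}\label{eq:main}
J_h(\eps)\le c(\hat\xi,h)+\eps\kappa\le c(\hat\xi,h)+\eps\bar\kappa .
\end{equation}
The first inequality is an equality if $\Xi=V$. The second is an equality if
\begin{equation}\label{eq:mono}
\|\col(x,0)\|\le\|\col(x,t)\|\quad\text{for all }x\in\real^N,\ t\in\real .
\end{equation}
\end{theorem}
\smallskip

\begin{remark}
The theorem in~\cite{CLD} is the outer inequality in~\eqref{eq:main}, together
with the claim that it is an equality when $\Xi=V$. Theorem~\ref{thm:main}
contains that inequality in full. It contains the equality for all norms
satisfying~\eqref{eq:mono}, which include the $\ell_q$-norms,
$1\le q\le\infty$, and hence every specific norm considered in~\cite{CLD}. For
every other norm the claimed equality is false for some problem data (see
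Section~\ref{sec:example}), and $\kappa$ is the correct coefficient.\oprocend
\end{remark}

Tightness will come from the following elementary fact.

\begin{lemma}\label{lem:concave}
If $\psi\colon[0,\infty)\to\real$ is concave and bounded below, then
$\psi(\eps)\ge\psi(0)$ for all $\eps\ge0$.
\end{lemma}
\begin{proof}
Otherwise the line through $(0,\psi(0))$ and $(\eps,\psi(\eps))$ has negative
slope. By concavity, $\psi$ lies on or below this line to the right of $\eps$,
so it is not bounded below.
\end{proof}

\begin{proof}\longthmtitle{Theorem~\ref{thm:main}}
Fix $h$ and write $c(\xi,h)=\varphi(\xi h)$, where
\[
\varphi(\col(\sigma,y))\defeq f_1(\Uf g)+\lini\|\sigma\|_1+f_2(y).
\]
As $\sigma$ and $y$ are separate variables,
$\varphi-\langle\theta,\cdot\rangle$ is bounded below exactly when
$\theta\in\Theta\defeq[-\lini,\lini]^{p\Tini}\times\Theta_2$. In particular,
$\Theta$ contains every subgradient of $\varphi$.

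\emph{The coefficient.} For $\Delta\in V$ we have
$\langle\theta,\Delta h\rangle=\sum_j\theta_j\Delta_jh$. The supremum of the
$j$-th term over $\theta\in\Theta$ and $\|\Delta_j\|\le1$ is $\lini\|h\|_\ast$
for a past row, and $\nu(g)\sup_{\theta\in\Theta}|\theta_j|$ for a future row.
The largest of these numbers is $\kappa$. Therefore
\begin{equation}\label{eq:kappa}
\sup\{\langle\theta,\Delta h\rangle\mid
\theta\in\Theta,\ \Delta\in V,\ \|\Delta\|_\W\le1\}=\kappa,
\end{equation}
where ``$\le$'' follows by summing over the rows and ``$\ge$'' by taking
$\Delta$ with a single nonzero row.

\emph{The upper bound.} For $\xi\in\Xi$, let $\theta$ be a subgradient of
$\varphi$ at $\xi h$. By~\eqref{eq:kappa},
\[
c(\xi,h)-c(\hat\xi,h)\le\langle\theta,(\xi-\hat\xi)h\rangle
\le\kappa\|\xi-\hat\xi\|_\W .
\]
Taking expectations and using~\eqref{eq:dirac} gives the first inequality
in~\eqref{eq:main}. Since $\delta_{\hat\xi}$ is always feasible, $J_h$ is
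finite and $J_h(0)=c(\hat\xi,h)$.

\emph{Tightness.} The function $J_h$ is concave. Indeed, by~\eqref{eq:dirac},
mixing two distributions mixes their distances to $\delta_{\hat\xi}$ and their
expected costs with the same weights. Now let $\Xi=V$ and fix any $\theta$ and
$\Delta$ allowed in~\eqref{eq:kappa}. The point mass at $\hat\xi+\eps\Delta$
is feasible for radius $\eps$, so
\[
J_h(\eps)\ge\varphi(\hat\xi h+\eps\Delta h)
\ge b+\eps\langle\theta,\Delta h\rangle,
\]
where $b\in\real$ does not depend on $\eps$, because $\theta\in\Theta$.
Lemma~\ref{lem:concave}, applied to
$\psi(\eps)=J_h(\eps)-\eps\langle\theta,\Delta h\rangle$, yields
\[
J_h(\eps)\ge c(\hat\xi,h)+\eps\langle\theta,\Delta h\rangle .
\]
By~\eqref{eq:kappa}, the supremum of the right-hand side over $\theta$ and
$\Delta$ is $c(\hat\xi,h)+\eps\kappa$.

Finally, $\|\col(g,0)\|_\ast$ is the supremum of $\langle x,g\rangle$ subject
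to $\|\col(x,t)\|\le1$, and $\nu(g)$ is the same supremum with $t=0$. Hence
$\kappa\le\bar\kappa$, with equality under~\eqref{eq:mono}.
\end{proof}

\begin{remark}
The upper bound is the usual Lipschitz argument, identity~\eqref{eq:dirac} is
also used in~\cite[Lemma 3.1]{CLT}, and the concavity of the worst-case value
is in~\cite[Lemma 1]{ZYG}. Our contribution to the argument is to conclude
with Lemma~\ref{lem:concave}. Unfolding this step into mixtures recovers the
familiar picture of a small mass sent far away~\cite{EK,KSW,CLT}. The proof,
however, never selects a mass, a distance, a steepest direction, or an error
tolerance, since it treats each pair $(\theta,\Delta)$ separately. It also
does not invoke the identity between the Lipschitz modulus of a convex
function and the radius of the domain of its conjugate, since both bounds
produce the same supremum~\eqref{eq:kappa}.\oprocend
\end{remark}

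\section{Example}\label{sec:example}

We show that the equality stated in~\cite{CLD} can fail
without~\eqref{eq:mono}. Throughout this section $\Xi=V$, $\eps>0$, and
$f_1=0$. Any given $g$ is feasible if $\uini=\Up g$ and $\Uf g\in\mathcal U$.

Let $e$ be the first unit vector of $\real^N$, and take
\[
\|\col(x,t)\|=\|x\|_1+|x_1+t|,\qquad g=-e,
\]
with $\lini=1$ and $f_2=2\|\cdot\|_1$, so that $L=2$. On the unit ball, the
maximum of $-x_1-t$ is $1$, attained at $\col(0,-1)$. The maximum of $-x_1$ is
also $1$, attained at $\col(-e,1)$, but it drops to $1/2$ when $t=0$ is
imposed. Thus $\|h\|_\ast=\|\col(g,0)\|_\ast=1$ and $\nu(g)=1/2$.
Theorem~\ref{thm:main} gives $J_h(\eps)=c(\hat\xi,h)+\eps$, whereas the
formula in~\cite{CLD} gives $c(\hat\xi,h)+2\eps$. The latter charges for a
perturbation that would change the zero block in~\eqref{eq:xi}.

The same happens for every norm that violates~\eqref{eq:mono}. After scaling,
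there are $x$ and $t$ with $\|\col(x,t)\|\le1<\|\col(x,0)\|$. Separating $x$
from the closed convex set $\{x'\mid\|\col(x',0)\|\le1\}$ gives a vector $g$
with
\[
0<\nu(g)<\langle x,g\rangle\le\|\col(g,0)\|_\ast .
\]
For $f_2=L\|\cdot\|_1$ with $L$ large, we then have $\kappa<\bar\kappa$. Hence
\eqref{eq:mono} is necessary and sufficient for the equality in~\cite{CLD} to
hold for all problem data.

\section{Conclusion}\label{sec:conclusion}

For the separable convex objectives of~\cite{CLD}, the tractable reformulation
of distributionally robust DeePC follows from one subgradient inequality and
the concavity of the worst-case cost in the radius. The published upper bound
is valid for every row norm, so the guarantees that rest on it are unaffected.
For unrestricted support, it is exact under~\eqref{eq:mono}, and it becomes
exact for every row norm once $\|\col(g,0)\|_\ast$ is replaced by $\nu(g)$.

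\end{document}
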